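# Dirichlet Boundary Control of Convection Diffusion PDEs at a Reentrant Corner or Edge: A Sharp Mesh Grading Threshold for HDG and Lagrange Methods of Every Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much local mesh refinement a discretization of unconstrained $L^2$ Dirichlet boundary control tolerates. The domain is a polygon with exactly one reentrant corner, of angle $\omega$, or a right prism over such a polygon. We treat Lagrange elements of any degree, and the hybridizable discontinuous Galerkin (HDG) method of Hu, Mateos, Singler and Zhang of any degree, stabilized by the inverse face diameter. Consider shape-regular meshes with $h_{\min}\ge ch^\kappa$. If $\kappa<2\pi/\omega$, these methods always converge. If $\kappa>2\pi/\omega$, there are such meshes on which the discrete controls and states converge strongly to the solution of a different problem, in which the dual singular functions cost nothing. This limit is wrong unless the exact adjoint state lies in $H^2$. The shape-regularity constant of these meshes depends on the domain, $\kappa$ and the method. For linear elements, no convection and a planar domain with $\omega\ge355^\circ$, we obtain the same failure on Delaunay meshes with all angles above $30^\circ$. A vanishing energy penalty restores convergence on all shape-regular meshes.

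## 1 Introduction

Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, have boundary $\Gamma$. Given $y_d\in L^2(\Omega)$ and $\gamma>0$, we seek the control $u\in L^2(\Gamma)$ minimizing

$$
J(y,u)=\frac12\|y-y_d\|^2_{L^2(\Omega)}+\frac\gamma2\|u\|^2_{L^2(\Gamma)},\tag{1.1}
$$

where $y$ is the very weak solution of

$$
-\Delta y+\boldsymbol\beta\cdot\nabla y=0\ \text{ in }\Omega,\qquad y=u\ \text{ on }\Gamma,\tag{1.2}
$$

and $\nabla\cdot\boldsymbol\beta\le0$. The minimizer $(\bar y,\bar u)$ is characterized by (1.2) together with

$$
-\Delta\bar z-\nabla\cdot(\boldsymbol\beta\bar z)=\bar y-y_d\ \text{ in }\Omega,\qquad \bar z=0,\quad \gamma\bar u=\partial_n\bar z\ \text{ on }\Gamma.\tag{1.3}
$$

Hu, Mateos, Singler and Zhang [12] introduced an HDG method for this problem. Its analysis there and in the sequel [13] covers convex domains and quasi-uniform meshes. For the Poisson equation, linear finite elements were analyzed on convex polygons in [7, 14] and on convex polyhedra in [19]. Apel, Mateos, Pfefferer and Rösch [1] treated nonconvex polygons. On quasi-uniform meshes they obtained every order below $\pi/\omega-1/2$, where $\omega$ is the largest angle.

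This bound is only $1/6$ on an L-shaped domain, so it is natural to refine at the corner. Meshes with a prescribed grading were studied in [3] for the state equation and in [20] for the control problem. For a coercive variational problem no prescription is needed, since Céa's lemma gives convergence on every shape-regular sequence. Here that argument is unavailable, because the $L^2(\Gamma)$ norm of the control does not bound the energy of the state.

We show that there is an exact limit to the refinement that is safe without further conditions on the mesh. Let $h$ and $h_{\min}$ be the largest and smallest element diameters. For a polygon with one reentrant corner, or a prism over it, the critical scale is

$$
h_{\min}\approx h^{2\pi/\omega}.
$$

The exponent is the same for $d=2$ and $d=3$, for every polynomial degree, and for both Lagrange elements and the facewise stabilized HDG method.

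For example, on an L-shaped domain or prism, all shape-regular sequences with $h_{\min}\ge h^{1.33}$ give the correct limit. Some shape-regular sequences with $h_{\min}\approx h^{1.34}$ give, for generic $y_d$, a wrong control, a wrong state and a cost strictly below the true minimum. The discrete solutions still converge, so comparing successive meshes does not reveal the error. For $d=2$ the limit problem has one spurious control parameter. For $d=3$ it has infinitely many, distributed along the edge.

The positive half is the duality and inverse inequality argument of [1, 6]. Our main contribution is that its exponent cannot be improved. We insert into the mesh a geometric sequence of bands in which functions of moderate energy are nearly polynomial in the radius. A band with radius ratio $Q$ reduces the amplitude of the corner singularity by a factor of at most $C\log(1/Q)$, whereas the PDE reduces it by $Q^{-\pi/\omega}$. By duality, a control of negligible cost behind the bands produces a state of unit size.

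Several ingredients have precedents. The role of dual singular functions for $L^2$ boundary data is explained in [2, 3]. Loss of a corner singularity is familiar for hinged plates [16] and for nodal approximations of Maxwell's equations [8]. There it comes from the choice of function space, while here it comes from refining a convergent method. The stiffness of flat triangles goes back to Babuška and Aziz [5]. Geometric layers were used in counterexamples for the $L^2$ projection [18] and for an estimate of the discrete Laplacian [21]. Our iteration over scales follows the compactness method of Avellaneda and Lin [4].

The result is a worst-case statement. It does not say that the graded meshes of [3, 20], or meshes produced by bisection, fail. The general construction uses small angles, although they stay fixed as $h\to0$. Section 5 gives a planar example for linear elements without small angles.

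## 2 Analysis of the Dirichlet Control Problem

Let $\Omega'$ be a bounded Lipschitz polygon with exactly one reentrant corner. We place it at the origin, denote its angle by $\omega\in(\pi,2\pi)$, and set

$$
\Omega=\Omega'\quad(d=2),\qquad \Omega=\Omega'\times(0,1)\quad(d=3).
$$

Fix $r_0$ such that $\Omega'\cap\{r<2r_0\}$ is the sector $0<\theta<\omega$. Let $\chi(r)$ be a smooth cutoff, equal to $1$ near $0$ and to $0$ for $r\ge r_0/2$. Put

$$
\lambda=\pi/\omega\in(1/2,1),\qquad \zeta=r^\lambda\sin\lambda\theta .
$$

For $d=3$ let $e_\nu=\sqrt2\sin\nu\pi x_3$, $\nu\ge1$. For $d=2$ the index $\nu$ takes only the value $1$, and $e_1=1$.

We assume $\boldsymbol\beta\in[C(\overline\Omega)]^d$, $\nabla\cdot\boldsymbol\beta\in L^\infty(\Omega)$ and $\nabla\cdot\boldsymbol\beta\le0$. We write $\|\cdot\|$, $\|\cdot\|_\Gamma$ and $\|\cdot\|_t$ for the norms of $L^2$, $L^2(\Gamma)$ and $H^t$. Throughout, $s\in(1/2,\lambda)$.

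### 2.1 Study of the state equation

We use two classical facts [9, 11]. If $v\in H_0^1(\Omega')$ and $\Delta v\in L^2(\Omega')$, then

$$
v=v^{\rm reg}+c\,\chi\zeta,\qquad \|v^{\rm reg}\|_2+|c|\lesssim\|\Delta v\|,\tag{2.1}
$$

with a unique constant $c$, and

$$
\|v\|_{1+s}\lesssim\|\Delta v\|_{s-1}.\tag{2.2}
$$

Let $\mathcal L^*z=-\Delta z-\nabla\cdot(\boldsymbol\beta z)$. For $g\in L^2(\Omega)$, let $z_g\in H_0^1(\Omega)$ solve $\mathcal L^*z_g=g$.

**Lemma 2.1.** *We have $\|z_g\|_{1+s}\lesssim\|g\|$. There are linear functionals $c_\nu$, with $|c_\nu(g)|\lesssim\|g\|$, that all vanish at $g$ if and only if $z_g\in H^2(\Omega)$. For every $\Lambda\ge1$,*

$$
z_g=z'+z''+\sum_{\nu\le\Lambda}c_\nu(g)\,\chi\zeta e_\nu,\qquad \|z'\|_2\lesssim\Lambda^2\|g\|,\quad \|z''\|_{1+s}\lesssim\Lambda^{s-1}\|g\|.\tag{2.3}
$$

*Proof.* By the energy estimate, $f=-\Delta z_g$ satisfies $\|f\|\lesssim\|g\|$. For $d=2$ use (2.1) and (2.2), with $z''=0$.

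For $d=3$ write $z_g=\sum z_\nu e_\nu$ and $f=\sum f_\nu e_\nu$. The planar equation $(-\Delta+\pi^2\nu^2)z_\nu=f_\nu$ gives

$$
\nu^2\|z_\nu\|+\nu\|z_\nu\|_1+\|\Delta z_\nu\|\lesssim\|f_\nu\|.
$$

Interpolating $\Delta z_\nu$ between $H^{-1}$ and $L^2$ and using (2.2), we get

$$
\|z_\nu\|_{1+s}+\nu^{1+s}\|z_\nu\|\lesssim\nu^{s-1}\|f_\nu\|.
$$

Let $c_\nu(g)$ be the coefficient of $z_\nu$ in (2.1), and take $z'=\sum_{\nu\le\Lambda}z_\nu^{\rm reg}e_\nu$ and $z''=\sum_{\nu>\Lambda}z_\nu e_\nu$. Summing squares gives the estimates, and gives $z_g\in H^2$ when all $c_\nu(g)$ vanish. Conversely, $z_g\in H^2$ implies $z_\nu\in H^2$ for every $\nu$. ∎

With cosines in place of sines, the same proof gives $H^{1+s}$ regularity for the Poisson problem with Neumann conditions on the top and bottom of the prism.

As in [12], the very weak solution $y=Su$ of (1.2) is defined by

$$
(Su,g)+\langle u,\partial_nz_g\rangle_\Gamma=0\qquad\forall g\in L^2(\Omega).\tag{2.4}
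$$

Since $s>1/2$, the operator $S:L^2(\Gamma)\to L^2(\Omega)$ is bounded.

Define the *dual singular functions* $\phi_\nu\in L^2(\Omega)$ by $(\phi_\nu,g)=c_\nu(g)$, and let $\mathcal N$ be their closed span. They are linearly independent, because $c_\nu(\mathcal L^*(\chi\zeta e_{\nu'}))=\delta_{\nu\nu'}$. By Lemma 2.1,

$$
g\perp\mathcal N\iff z_g\in H^2(\Omega).\tag{2.5}
$$

### 2.2 Study of the control problem

Give $L^2(\Omega)\times L^2(\Gamma)$ the norm $(\|y\|^2+\gamma\|u\|_\Gamma^2)^{1/2}$, and consider the closed subspaces

$$
\mathcal G=\{(Su,u):u\in L^2(\Gamma)\},\qquad \mathcal G^\sharp=\{(Su+\phi,u):u\in L^2(\Gamma),\ \phi\in\mathcal N\}.
$$

The optimal pair $(\bar y,\bar u)$ is the orthogonal projection of $(y_d,0)$ onto $\mathcal G$. We call the projection $(y^\sharp,u^\sharp)$ onto $\mathcal G^\sharp$ the *relaxed solution*. It minimizes $J$ when $\phi$ is available as an additional control at no cost.

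**Proposition 2.2.** *If $\bar z\in H^2(\Omega)$, the two solutions coincide. Otherwise*

$$
u^\sharp\ne\bar u,\qquad y^\sharp\ne\bar y,\qquad y^\sharp\ne Su^\sharp,\qquad J(y^\sharp,u^\sharp)<J(\bar y,\bar u).
$$

*The targets $y_d$ with $\bar z\in H^2(\Omega)$ form a closed subspace of $L^2(\Omega)$. Its codimension is one for $d=2$ and infinite for $d=3$.*

*Proof.* With $z^\sharp=z_{y^\sharp-y_d}$, the relaxed solution is characterized by $\gamma u^\sharp=\partial_nz^\sharp$ and $y^\sharp-y_d\perp\mathcal N$. By (2.5), the second condition says that $z^\sharp\in H^2$. Thus $(\bar y,\bar u)$ is the relaxed solution exactly when $\bar z\in H^2$.

Suppose $\bar z\notin H^2$. Then $y^\sharp\neq\bar y$, and uniqueness of the projection gives the strict inequality. Hence $(y^\sharp,u^\sharp)\notin\mathcal G$. If $u^\sharp=\bar u$, then $\phi=y^\sharp-\bar y\in\mathcal N$, and $z_\phi$ has zero Cauchy data. Its extension by zero has Laplacian in $L^2(\mathbb R^d)$, so $z_\phi\in H^2$. Then (2.5) gives $\phi=0$, a contradiction.

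The last assertion follows from (2.5), since $y_d\mapsto\bar y-y_d=-(\mathrm{Id}+\gamma^{-1}SS^*)^{-1}y_d$ is an isomorphism. ∎

## 3 HDG Formulation

Let $\mathcal T_h$ be a conforming simplicial mesh of $\Omega$. Fix $k\ge0$, $p=k+1$ and $\eta>0$. The HDG space $X_h$ consists of pairs $v=(v^\circ,\widehat v)$, with $v^\circ\in\mathcal P^p(K)$ on each element and $\widehat v\in\mathcal P^p(F)$ on each face. The flux is $-Gv$, where $Gv|_K\in[\mathcal P^k(K)]^d$ is defined by

$$
(Gv,\boldsymbol r)_K=(\nabla v^\circ,\boldsymbol r)_K+\langle\widehat v-v^\circ,\boldsymbol r\cdot\boldsymbol n\rangle_{\partial K}\qquad\forall\boldsymbol r\in[\mathcal P^k(K)]^d.\tag{3.1}
$$

With $h_F=\operatorname{diam}F$, set

$$
\begin{aligned}
a_K(v,w)&=(Gv,Gw)_K+\langle\eta h_F^{-1}(v^\circ-\widehat v),w^\circ-\widehat w\rangle_{\partial K},\qquad a_h=\sum_Ka_K,\\
b_h(v,w)&=(\boldsymbol\beta\cdot\nabla v^\circ,w^\circ)_{\mathcal T_h}+\langle\boldsymbol\beta\cdot\boldsymbol n\,(\widehat v-v^\circ),\widehat w\rangle_{\partial\mathcal T_h}+\langle\tau_2(v^\circ-\widehat v),w^\circ-\widehat w\rangle_{\partial\mathcal T_h}.
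\end{aligned}
$$

The function $\tau_2$ is bounded independently of the mesh and satisfies $\tau_2+\frac12\boldsymbol\beta\cdot\boldsymbol n\ge0$.

Let $U_h=\{\widehat v|_\Gamma:v\in X_h\}$ and $X_h^0=\{v\in X_h:\widehat v|_\Gamma=0\}$. For $u\in U_h$, the discrete state $y=S_hu\in X_h$ is defined by

$$
\widehat y|_\Gamma=u,\qquad a_h(y,w)+b_h(y,w)=0\quad\forall w\in X_h^0.\tag{3.2}
$$

Integration by parts gives $b_h(w,w)\ge0$ on $X_h^0$, so (3.2) is uniquely solvable. The discrete control problem is

$$
\text{minimize }J(y_h^\circ,u_h)\ \text{ over }u_h\in U_h,\quad y_h=S_hu_h.\tag{3.3}
$$

Its optimality system is the scheme of [12], with their choice $\tau_1=\tau_2+\boldsymbol\beta\cdot\boldsymbol n$. The only change is that their stabilization $h^{-1}$ is replaced by the local quantity $\eta h_F^{-1}$.

For the *Lagrange method* of degree $p$, we restrict $X_h$ to continuous $v^\circ$ with $\widehat v=v^\circ$ on all faces. Then $Gv=\nabla v$, the face terms vanish, and (3.3) is the usual finite element discretization. Everything below applies to both methods.

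## 4 Convergence Analysis

### 4.1 Assumptions and Main Result

A *shape-regular sequence* is a sequence of conforming simplicial meshes with $h\to0$ whose ratios of element diameter to inradius are uniformly bounded.

**Theorem 4.1.** *Let $\Omega$ and $\boldsymbol\beta$ be as in Section 2. Fix one of the methods of Section 3, of any degree, and let $(y_h,u_h)$ solve (3.3). All limits below are strong limits in $L^2(\Omega)\times L^2(\Gamma)$.*

*(i) If $\kappa<2\pi/\omega$, then $(y_h^\circ,u_h)\to(\bar y,\bar u)$ on every shape-regular sequence with $h_{\min}\gtrsim h^\kappa$.*

*(ii) If $2\pi/\omega<\kappa<2$, there is a shape-regular sequence with $h_{\min}\approx h^\kappa$ and $O(h^{-d})$ elements on which*

$$
(y_h^\circ,u_h)\to(y^\sharp,u^\sharp)
$$

*for all $\boldsymbol\beta$, $\gamma$ and $y_d$. In particular, the limits of both the control and the state are wrong whenever $\bar z\notin H^2(\Omega)$.*

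*(iii) If $h\,a_h(y_h,y_h)$ is added to the cost in (3.3), the minimizers converge to $(\bar y,\bar u)$ on every shape-regular sequence.*

The meshes in (ii) also satisfy $h_{\min}\gtrsim h^{\kappa'}$ for all $\kappa'\ge\kappa$. Thus (i) fails for every exponent above $2\pi/\omega$. We do not decide the case $\kappa=2\pi/\omega$. The term in (iii) is an energy regularization in the spirit of [17], with a vanishing weight.

### 4.2 Preliminary material

Constants hidden in $\lesssim$ may depend on the shape regularity. Put

$$
|v|_{h,K}^2=a_K(v,v),\qquad \|v\|_{h,K}^2=\|v^\circ\|_K^2+h_K\|\widehat v\|_{\partial K}^2,
$$

and omit $K$ for the sums over all elements. By (3.1) and scaling,

$$
|v|_{h,K}^2\approx\|\nabla v^\circ\|_K^2+h_K^{-1}\|v^\circ-\widehat v\|^2_{\partial K},\qquad \|v\|_{h,K}\approx\|v^\circ\|_K+h_K|v|_{h,K}.
$$

We use the standard discrete Poincaré and trace inequalities, and discrete compactness [10, Chapter 5]. The latter says that a sequence bounded in $|\cdot|_h+\|\cdot\|_h$, on shape-regular meshes with $h\to0$, has a subsequence for which $v^\circ$ converges in $L^2$ to an $H^1$ function. By (3.1), $Gv$ then converges weakly to its gradient.

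We have $|b_h(v,w)|\lesssim|v|_h\|w\|_h$. Coercivity and the Poincaré inequality therefore give

$$
|S_hu|_h\lesssim\inf_{\widehat v|_\Gamma=u}|v|_h\lesssim h_{\min}^{-1/2}\|u\|_\Gamma.\tag{4.1}
$$

For the second inequality, set all degrees of freedom not belonging to $u$ to zero.

For a smooth function $\psi$, let $\psi\odot v\in X_h$ be the degree $p$ Lagrange interpolant of $\psi v^\circ$ on each element and of $\psi\widehat v$ on each face. If $\psi_K$ is a value of $\psi$ on $K$, an inverse inequality gives

$$
|\psi\odot v-\psi_Kv|_{h,K}\lesssim\|\nabla\psi\|_{L^\infty(K)}\|v\|_{h,K}.\tag{4.2}
$$

Let $I$ denote continuous piecewise linear interpolation. Define

$$
\boldsymbol d(z)=\nabla(Iz-z)+\boldsymbol\beta(Iz-z),\qquad E_K(\boldsymbol d,v)=(\nabla v^\circ,\boldsymbol d)_K+\langle\widehat v-v^\circ,\boldsymbol d\cdot\boldsymbol n\rangle_{\partial K},
$$

and $E=\sum_KE_K$. Interpolation and trace estimates give

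$$
|E(\boldsymbol d(z),v)|\lesssim h^t\|z\|_{1+t}|v|_h,\qquad 1/2<t\le1.\tag{4.3}
$$

**Lemma 4.2.** *If $z\in H^{1+s}(\Omega)$, $\Delta z\in L^2(\Omega)$ and $v\in X_h$, then*

$$
(a_h+b_h)(v,Iz)=(v^\circ,\mathcal L^*z)+\langle\widehat v,\partial_nz+\boldsymbol\beta\cdot\boldsymbol n\,z\rangle_\Gamma+E(\boldsymbol d(z),v).\tag{4.4}
$$

*Consequently, $y=S_hu$ satisfies*

$$
(y^\circ-Su,g)=-E(\boldsymbol d(z_g),y)\qquad\forall g\in L^2(\Omega),\tag{4.5}
$$

$$
\|y^\circ-Su\|\lesssim h^s|y|_h,\qquad \operatorname{dist}(y^\circ-Su,\mathcal N)\lesssim h|y|_h.\tag{4.6}
$$

*Proof.* By (3.1), the left side of (4.4) equals $E(\nabla Iz+\boldsymbol\beta Iz,v)$. Integrating $E(\nabla z+\boldsymbol\beta z,v)$ by parts on each element gives (4.4). Since $Iz_g\in X_h^0$, (3.2) and (2.4) give (4.5). Now apply (4.3) with $t=s$ for arbitrary $g$. For $g\perp\mathcal N$, the proof of Lemma 2.1 gives $\|z_g\|_2\lesssim\|g\|$, and we may take $t=1$. ∎

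Identity (4.4) also holds on any union of elements. We will use it there for $a_h$ alone, with $\boldsymbol\beta=0$.

### 4.3 Proof of Main Result

The proof has seven steps. Step 1 proves (i) and (iii) and reduces (ii) to the construction of certain cheap controls. Steps 2–6 produce meshes on which the discrete corner singularity decays too slowly. Step 7 turns this into the required controls.

#### Step 1: Limits of the discrete feasible sets.

The discrete solution is the projection of $(y_d,0)$ onto $\mathcal G_h=\{((S_hu)^\circ,u):u\in U_h\}$. These projections converge strongly to the projection onto a closed subspace $\mathcal K$ under two conditions [15]:

- every element of $\mathcal K$ is a strong limit of elements of $\mathcal G_h$;
- every weak subsequential limit of elements of $\mathcal G_h$ belongs to $\mathcal K$.

If $v\in C^\infty(\overline\Omega)$, then $|S_h(Iv|_\Gamma)|_h\lesssim1$ by (4.1). By (4.6) and density, every element of $\mathcal G$ is therefore a strong limit, on any shape-regular sequence.

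For (i), choose $s>\kappa/2$. If $u_h$ is bounded, (4.1) and (4.6) give $\|(S_hu_h)^\circ-Su_h\|\lesssim h^{s-\kappa/2}\to0$. Hence weak limits belong to $\mathcal G$.

For (iii), comparison with the zero control bounds $\|y_h^\circ\|$, $\|u_h\|_\Gamma$ and $h|y_h|_h^2$. Thus $h^s|y_h|_h\to0$, and weak limits again belong to $\mathcal G$. The smooth controls above show that the upper limit of the minimal values is at most $J(\bar y,\bar u)$. Lower semicontinuity identifies the weak limit as $(\bar y,\bar u)$ and gives convergence of $J$, hence strong convergence.

**Lemma 4.3.** *Consider a shape-regular sequence with $h^2=o(h_{\min})$. Suppose that for each $\nu$ there are $u_h^\nu\in U_h$ with*

$$
\|u_h^\nu\|_\Gamma\to0,\qquad \|(S_hu_h^\nu)^\circ-\phi_\nu\|\to0.\tag{4.7}
$$

*Then the solutions of (3.3) converge to $(y^\sharp,u^\sharp)$.*

*Proof.* The strong limits form a closed subspace containing $\mathcal G$ and each $(\phi_\nu,0)$, and hence $\mathcal G^\sharp$. Weak limits belong to $\mathcal G^\sharp$ by (4.1) and the second estimate in (4.6). ∎

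#### Step 2: Construction of the meshes.

The parameters are integers $M$ and $N$, a large odd integer $n$, and a small $R$ with $1/R\in\mathbb N$. Set

$$
\alpha=\omega/n,\qquad Q=2^{-M},\qquad q=Q/4.
$$

The rays $\theta=l\alpha$ divide the sector into wedges $T_0,\dots,T_{n-1}$. Let $\rho$ be linear on each wedge and equal to $r$ on these rays. On $T_0$ we use coordinates $(\rho,\sigma)$, $|\sigma|\le\rho/2$. The corresponding point has coordinate $\rho\cos(\alpha/2)$ along the bisector and $2\sigma\sin(\alpha/2)$ across it.

*One period in the plane.* A period is the part $Q/2\le\rho\le2$ of $T_0$. Its *band* is the part $Q\le\rho\le1$. In the coordinates $(\rho,\sigma)$, put

$$
P_i=2^{-i}\big(1,(-1)^i/2\big),\qquad 0\le i\le M,
$$

and let $P_0'$ and $P_M'$ be the mirror images of $P_0$ and $P_M$ in $\sigma=0$. Triangulate the band by

$$
P_0'P_0P_1,\qquad P_{i-1}P_iP_{i+1}\quad(0<i<M),\qquad P_{M-1}P_MP_M'.
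$$

Cut the rest of the period along lines $\rho=\text{const}$ into trapezoids of length comparable to $\alpha$. Triangulate each from its center.

*One period in space.* Take the products of the band triangles and the trapezoids with $[0,1/n]$. Divide each quadrilateral face by a diagonal, and join all faces of each block to its center. There is one exception. The inner face $\rho=Q/2$ is triangulated by $1/q$ successive mirror copies of the outer face $\rho=2$, scaled by $q$. The two adjacent faces that acquire extra vertices are triangulated from their centers.

*The core.* Join the copies of the period scaled by $q^j$, $0\le j<N$. Close them with the tip $\rho\le2q^N$. The tip is one triangle, or a prism of height $q^N/n$ with a matching outer face, triangulated from its center. Reflect across the rays. For $d=3$, also reflect each piece repeatedly across its horizontal faces to fill $0<x_3<1$. This gives a conforming mesh of $\{\rho<2\}$, the *unit core*.

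*The mesh of $\Omega$.* Scale the core by $R$, continuing the reflections up to height one if $d=3$. Complete it with a quasi-uniform mesh of size $\alpha R$, shape-regular uniformly in $n$ and $R$. In $D=\Omega\cap\{r<2r_0,\ \rho<r_0\}$ we build this mesh on $T_0$ and reflect it across the rays. For $d=3$ we use one layer of prisms of height $R/n$, triangulated from their centers, and reflect it vertically.

The bands and the tip separate the mesh into *regular zones*, whose shape regularity depends on $M$ but not on $n$, $N$ or $R$. For fixed $M$ and $n$ the whole family is shape-regular, with

$$
h\approx R,\qquad h_{\min}\approx Rq^N.
$$

We call $\theta=0$ and $\theta=\omega$ the *walls*. The *lateral boundary* of $D$, or of a core, consists of the walls and the outer surface $\rho=\text{const}$. In Steps 3–6 all constants are independent of $n$, $N$ and $R$.

#### Step 3: A one-dimensional problem with slow decay.

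In the coordinates $(\rho,\sigma)$, and $\sigma_3=x_3/\alpha$ if $d=3$, the band of one period has a mesh independent of $n$. The gradient $G$ transforms like an ordinary gradient under affine maps. Write its components as $G_\rho$ and $G_\perp$, where $G_\perp$ is $G_\sigma$ or $(G_\sigma,G_{\sigma_3})$. Let $(\cdot,\cdot)_*$ be the $L^2$ product in these coordinates, averaged over $\sigma_3$.

For $V\in\mathcal P^p(Q,1)$, call a discrete function $B$ on this band *admissible for $V$* if $\widehat B=\pm V(\rho)$ on the sides $\sigma=\pm\rho/2$. Let $B_V$ minimize $\|G_\perp B\|_*$ among these functions. Then $G_\perp B_V$ is unique, linear in $V$, and orthogonal to $G_\perp B$ whenever $B$ is admissible for $0$. Define

$$
\mathfrak b(V,W)=\int_Q^1V'W'\rho\,d\rho+\frac{\lambda^2}4(G_\perp B_V,G_\perp B_W)_* .
$$

**Lemma 4.4.** *The form $\mathfrak b$ is positive definite, and $\mathfrak b(1,1)\le CM$ with $C$ independent of $M$. If the polynomial $V$ vanishes at $0$, then*

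$$
\mathfrak b(V,W)=\int_Q^1\Big(V'W'\rho+\lambda^2\frac{VW}\rho\Big)d\rho.\tag{4.8}
$$

*Proof.* If $B$ is admissible for $W$ and $f\in\mathcal P^{p-1}(Q,1)$, summing (3.1) over the band gives

$$
(G_\sigma B,f)_*=2\int_Q^1Wf\,d\rho.\tag{4.9}
$$

If $V(0)=0$, the polynomial $2\sigma V/\rho$ is admissible for $V$. By (4.9) with $W=0$ it is a minimizer, and (4.9) then gives (4.8).

If $\mathfrak b(V,V)=0$, then $V$ is constant, and (4.9) with $f=1$ gives $V=0$.

The planar piecewise linear function with nodal values $\pm1$ on the two sides is admissible for $1$. Its Dirichlet integral in $(\rho,\sigma)$ is bounded on each of the $M+1$ triangles, since they fall into three similarity classes. This bounds $\mathfrak b(1,1)$. ∎

Now consider functions in $H^1_{\rm loc}(0,2]$ that are polynomials of degree at most $p$ on each interval $q^j[Q,1]$, $j\ge0$. Let $\mathfrak a(V,W)$ be the sum of $\mathfrak b(V(q^j\cdot),W(q^j\cdot))$ over $j$, plus the integral of $V'W'r+\lambda^2VW/r$ over the remaining intervals.

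On each rescaled period, $\mathfrak a$ is equivalent to the $H^1$ inner product. Hence there is a unique function $\mathcal V$ of finite energy with $\mathcal V(2)=1$ and $\mathfrak a(\mathcal V,W)=0$ for all $W$ compactly supported in $(0,2)$. Every finite energy solution is a multiple of $\mathcal V$. In particular,

$$
\mathcal V(qr)=\xi\,\mathcal V(r),\qquad \xi=\mathcal V(2q).
$$

Without bands we would have $\xi=q^\lambda$, which is exponentially small in $M$.

**Lemma 4.5.** *For large $M$ we have $|\xi|\ge cM^{-3}$, with $c>0$ independent of $M$.*

*Proof.* Take one of the intervals $[1,2]$, $[Q,1]$, $[Q/2,Q]$. Its minimal energy, with outer value $x$ and inner value $x'$, is a quadratic form $m_{11}x^2+2m_{12}xx'+m_{22}x'^2$. Let $m_0x'^2$ be the minimal energy of everything further inside. The end values of $\mathcal V$ satisfy

$$
x'=-\frac{m_{12}}{m_{22}+m_0}\,x.
$$

A piecewise linear hat function and Lemma 4.4 give $m_{22}+m_0\le CM$. On the two intervals of ratio $2$, $m_{12}$ is a fixed nonzero number. It remains to bound $|m_{12}|$ from below on the band.

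There $m_{12}=\mathfrak b(U,1-\rho)/(1-Q)$, where $U$ minimizes $\mathfrak b$ subject to $U(1)=1$ and $U(Q)=0$. The second constraint makes the constant coefficient of $U$ at most $CQ$ times the size of the others. Since $MQ\to0$, Lemma 4.4 gives, as $M\to\infty$,

$$
m_{12}\to\mathfrak b_0(U_0,1-\rho),\qquad \mathfrak b_0(V,W)=\int_0^1\Big(V'W'\rho+\lambda^2\frac{VW}\rho\Big)d\rho .
$$

Here $U_0=\sum_{i=1}^pu_i\rho^i$ minimizes $\mathfrak b_0$ subject to $U_0(0)=0$ and $U_0(1)=1$.

Suppose this limit is zero. Then $\mathfrak b_0(U_0,W)=0$ for every $W\in\mathcal P^p$ with $W(1)=0$. Integrating by parts, we find that

$$
-(\rho U_0')'+\lambda^2U_0/\rho=\sum_{i=1}^p(\lambda^2-i^2)u_i\rho^{i-1}
$$

is orthogonal to $(1-\rho)\mathcal P^{p-1}$ on $(0,1)$. It belongs to $\mathcal P^{p-1}$, so it vanishes. Since $\lambda$ is not an integer, $U_0=0$, a contradiction. ∎

#### Step 4: The limit of thin wedges.

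Let $\theta_l=(l+\frac12)\alpha$ and $t=\tan(\lambda\alpha/2)$. Write $v_l$ for the restriction of $v$ to $T_l$, carried to $T_0$ by the reflections. We call $v$ a *first mode* if

$$
v_l=\sin(\lambda\theta_l)\,A+(-1)^lt\cos(\lambda\theta_l)\,B,\qquad \widehat B=\pm\widehat A\ \text{ on }\sigma=\pm\rho/2,\tag{4.10}
$$

for discrete functions $A$ and $B$ on $T_0$. On the ray $\theta=l\alpha$, both adjacent wedges give the value $\widehat A\sin(\lambda l\alpha)/\cos(\lambda\alpha/2)$. So (4.10) defines a discrete function that vanishes on the walls.

Since $n$ is odd, the vectors $(\sin\lambda\theta_l)_l$ and $((-1)^l\cos\lambda\theta_l)_l$ are orthogonal. Both have squared length $n/2$. For any $v$ vanishing on the walls, set

$$
A=\frac2n\sum_l\sin(\lambda\theta_l)v_l,\qquad tB=\frac2n\sum_l(-1)^l\cos(\lambda\theta_l)v_l .
$$

Pairing the two wedges at each interior ray verifies the side condition in (4.10). These formulas thus define a projection $\Pi$ onto first modes, and

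$$
a_h(\Pi v,w)=a_h(v,\Pi w).\tag{4.11}
$$

Let $\mathcal H(n,N)$ be the space of first modes $Z$ on the unit core such that $a_h(Z,v)=0$ for all $v$ vanishing on its lateral boundary. For $d=3$ we also require $Z$ to be even across the planes $x_3\in\mathbb Z/n$.

**Lemma 4.6.** *Fix $M$. Let $n,N\to\infty$, and let $Z\in\mathcal H(n,N)$ have bounded energy. Then there are a subsequence and a number $x$ such that, in each regular zone,*

$$
Z^\circ\to x\mathcal V(r)\sin\lambda\theta\ \text{ in }L^2_{\rm loc},\qquad GZ\rightharpoonup\nabla\big(x\mathcal V(r)\sin\lambda\theta\big)\ \text{ in }L^2.
$$

*Proof.* *Regular zones.* Since $Z$ vanishes on the walls, the Poincaré inequality and discrete compactness give an $H^1$ limit in each zone. The values $\widehat Z$ on the boundary of a zone are bounded in $L^2$. They converge weakly to the trace of the limit, because (3.1) gives

$$
(GZ,\boldsymbol\Psi)+(Z^\circ,\nabla\cdot\boldsymbol\Psi)=\langle\widehat Z,\boldsymbol\Psi\cdot\boldsymbol n\rangle+O(\alpha)
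$$

on the zone, for each smooth field $\boldsymbol\Psi$.

For $d=3$ the limit is independent of $x_3$, since $Z$ has period $2/n$. For fixed $i\ge2$ and large $n$,

$$
\sum_l\sin(i\lambda\theta_l)\sin(\lambda\theta_l)=0,\qquad \sum_l(-1)^l\sin(i\lambda\theta_l)\cos(\lambda\theta_l)=O(1).
$$

By (4.10), the limit has no component along $\sin i\lambda\theta$. It is therefore of the form $V(r)\sin\lambda\theta$.

*Bands.* Fix a band and rescale it to $[Q,1]$. Let $A,B$ be the components of $Z$ there, averaged over the vertical mirror copies of the band if $d=3$. Let $v$ be a first mode whose components $A',B'$ are the same on all these copies. The contribution of the band to $a_h(Z,v)$ is

$$
\frac\omega2\big([A,A']+t^2[B,B']\big),\qquad [v,w]=(G_\rho v,G_\rho w)_*+\alpha^{-2}(G_\perp v,G_\perp w)_*+\alpha^{-1}j_n(v,w),\tag{4.12}
$$

up to a factor $1+O(\alpha^2)$ in each gradient component.

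Here $j_n$ is a weighted sum of the face products of $v^\circ-\widehat v$ and $w^\circ-\widehat w$ on the fixed reference mesh. Its weights are bounded above and below, because $|F|/h_F\approx\alpha^{d-2}$ on every band face. Indeed, for $d=3$ a face on which $\rho$ is constant has area and diameter of orders $\alpha^2$ and $\alpha$. For all other faces these orders are $\alpha$ and $1$.

The energy bound gives $[A,A]+t^2[B,B]\le C$. Testing $\widehat Z$ against $\sin\lambda\theta_l$ shows that the mean of $\widehat A$ on either end of the band tends to the adjacent trace of $V$. Thus $A$ is bounded in a fixed finite-dimensional space.

A subsequential limit of $A$ has no jumps and no transverse gradient, so it is a continuous function of $\rho$. It is a polynomial on the range of $\rho$ over each element. The interiors of these ranges cover $(Q,1)$, owing to the edges $P_{i-1}P_{i+1}$. Hence the limit is a single polynomial, and it extends $V$ continuously across the band.

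Since $t/\alpha\to\lambda/2$, we also have

$$
\alpha\|G_\rho B\|_*+\|G_\perp B\|_*+\alpha^{1/2}j_n(B,B)^{1/2}\le C.
$$

The product $(G_\perp B,G_\perp B_W)_*$ depends only on the side values of $B$, which tend to $\pm V$. Therefore

$$
[A,W]+t^2[B,B_W]\to\mathfrak b(V,W)\qquad\forall W\in\mathcal P^p.\tag{4.13}
$$

By the minimality of $B_V$ and lower semicontinuity, $\mathfrak a(V,V)<\infty$.

*The limit equation.* Let $W$ be a compactly supported test function for $\mathfrak a$ that is smooth on each closed interval between bands. In the regular zones take $v=I(W(r)\sin\lambda\theta)$. In the bands take the first mode with components $W$ and $B_W$.

On the common faces these definitions differ by $O(\alpha)$. We use the values from the band there. This changes $v$ in $O(\alpha^{1-d})$ regular elements, by a function of energy $O(\alpha^d)$ in each. The total energy of the change tends to zero.

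Passing to the limit in $a_h(Z,v)=0$ with (4.13) gives $\mathfrak a(V,W)=0$. Hence $V$ is a multiple of $\mathcal V$. ∎

#### Step 5: Passage from one period to the next.

For $Z\in\mathcal H(n,N)$, let $m(Z)$ be the $L^2$ norm of $Z^\circ$ on $\{1.1<r<1.9\}$. For $d=2$ put $Z^+=Z(q\,\cdot)$.

For $d=3$, the region $\rho<2q$ consists of mirror copies of a slab of height $q/n$. Average $Z$ over these copies, dilate by $1/q$, and extend evenly to height one. Call the result $Z^+$.

In both cases $Z^+\in\mathcal H(n,N-1)$; for $d=3$ this follows by testing with even extensions. Moreover, $|Z^+|_h^2$ is at most the energy of $Z$ in $\rho<2q$.

Fix $W_*\in C_c^\infty(1.1,1.9)$ such that

$$
\int\mathcal V'W_*'\,r\,dr=-\lambda^2\int\mathcal VW_*\frac{dr}r\ne0 .
$$

This is possible because $\mathcal V$ is a nonzero solution of the radial equation on $(1,2)$.

**Lemma 4.7.** *Fix $M$ with $\xi\neq0$. There are $c_*,\Theta_0>0$ with the following property. For every $\Theta\ge\Theta_0$ there are $n_0,N_0$ such that, if $n\ge n_0$, $N\ge N_0$, $Z\in\mathcal H(n,N)$ and $|Z|_h\le\Theta\,m(Z)$, then*

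$$
|Z^+|_h\le\Theta\,m(Z^+),\qquad m(Z^+)\ge\tfrac12|\xi|\,m(Z),\qquad |a_h(Z,IW_*)|\ge c_*m(Z).
$$

*Proof.* Consider any sequence with $n,N\to\infty$, $m(Z)=1$ and $|Z|_h\le\Theta$. It suffices to verify the three inequalities eventually along a subsequence.

Apply Lemma 4.6. The normalization fixes $|x|>0$ independently of $\Theta$. Vertical averaging is an $L^2$ contraction that leaves the limit unchanged. Hence

$$
m(Z^+)\to|\xi|,\qquad a_h(Z,IW_*)\to\frac{2x}\lambda\int\mathcal V'W_*'\,r\,dr .
$$

This gives the last two inequalities.

Let $\psi\ge0$ be a radial cutoff equal to $1$ for $r\le1.2$ and to $0$ for $r\ge1.8$. We have $a_h(Z,\psi\odot Z)=0$. Since $\psi$ varies only in a regular zone, (4.2) gives

$$
|Z^+|_h^2\le\sum_K\psi_K|Z|_{h,K}^2\le C|Z|_h\big(m(Z)+\alpha|Z|_h\big)\le C\Theta+o(1).
$$

The first inequality follows if $\Theta_0>C/\xi^2$. ∎

#### Step 6: A lower bound for the discrete boundary flux.

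On $D$, let $Z$ be the discrete function that equals $I\zeta$ on the lateral boundary and satisfies

$$
a_h(Z,v)=0\quad\text{for all }v\text{ vanishing on the lateral boundary of }D.\tag{4.14}
$$

**Lemma 4.8.** *For every $\mu>0$ there are $M$, $n$, $N_0$ and $c>0$ such that, for all $N\ge N_0$ and all small $R$,*

$$
|a_h(Z,w)|\ge cR^\lambda q^{\mu N},\qquad w=I\Big(W_*\big(r/(Rq^{N-N_0})\big)\Big).
$$

*Proof.* By Lemma 4.5, we can fix $M$ with $|\xi|/2\ge q^\mu$.

The function $I\zeta$ is a first mode. By (4.11) and uniqueness, so is $Z$. For $d=3$, uniqueness also shows that $Z$ is the even extension of the solution on one slab of height $R/n$. Hence $Z^{(0)}=R^{-\lambda}Z(R\,\cdot)$, restricted to the unit core, lies in $\mathcal H(n,N)$.

Let $\zeta_R$ be $\zeta$ multiplied by a smooth function of $r/R$ that vanishes for $r\le1.1R$ and equals $1$ for $r\ge1.9R$. Then $\|\zeta_R\|_2\le CR^{\lambda-1}$, and $\Delta\zeta_R$ is supported in the annulus between these radii. On this annulus $\|v^\circ\|\le CR|v|_h$ for every $v$ as in (4.14).

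Applying (4.4) and (4.3) in the outer regular zone gives $|a_h(I\zeta_R,v)|\le CR^\lambda|v|_h$. Therefore

$$
|Z-I\zeta_R|_h\le CR^\lambda,\qquad |Z^{(0)}|_h\le C_0.\tag{4.15}
$$

There is also $c_0>0$ such that $m(Z^{(0)})\ge c_0$ for all large $n$ and small $R$. Otherwise, take a sequence with $n\to\infty$, $R\to0$ and $m(Z^{(0)})\to0$. By (4.15) and discrete compactness, a subsequence of $R^{-\lambda}Z(R\,\cdot)$ converges locally in $\{r>1\}$ to a harmonic function, independent of $x_3$. This function vanishes on an annulus, so it is zero. But by (4.15) it differs from $\zeta$ by a function with finite planar Dirichlet integral on $\{r>2\}$, which is impossible.

Choose $\Theta\ge\max\{\Theta_0,C_0/c_0\}$, and then fix $n$ and $N_0$ large enough for Lemma 4.7. Put $Z^{(j+1)}=(Z^{(j)})^+$. Induction gives $|Z^{(j)}|_h\le\Theta\,m(Z^{(j)})$ and $m(Z^{(j)})\ge c_0q^{\mu j}$ for $j\le N-N_0$. By scaling, and by the vertical symmetry of $w$,

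$$
|a_h(Z,w)|=R^\lambda|a_h(Z^{(N-N_0)},IW_*)|\ge c_*c_0R^\lambda q^{\mu N}.\qquad∎
$$

#### Step 7: Controls that produce the dual singular functions.

Let $2\lambda<\kappa<2$ and put $\delta=(\kappa/2-\lambda)/4$. Choose $s$ close to $\lambda$, and then $\mu>0$ small, so that

$$
\lambda+\mu<\min\{s+\delta(1-s),\ \lambda+\delta\}.\tag{4.16}
$$

Fix $M,n,N_0$ by Lemma 4.8. The shape regularity is now fixed, and from here on constants may depend on it. Let $R\to0$, and choose $N$ with $q^N\approx R^{\kappa-1}$. Then $h_{\min}\approx h^\kappa$, so $h^2=o(h_{\min})$. The core has $O(|\log h|)$ elements for $d=2$ and $O(h^{-\kappa})$ for $d=3$. It remains to prove (4.7).

Fix $\nu$; constants may also depend on $\nu$. With $w$ from Lemma 4.8, set

$$
\Phi=a_h(Z,w),\qquad u=(e_\nu\odot w)|_\Gamma,\qquad y=S_hu.
$$

The function $w$ is bounded, has bounded energy, and is supported where $r\approx R^\kappa$. Lemma 4.8, (4.1), (4.2) and (4.6) give

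$$
|\Phi|\gtrsim R^{\lambda+\mu},\qquad \|u\|_\Gamma\lesssim R^{\kappa/2},\qquad |y|_h\lesssim1,\qquad \|y\|_h\lesssim R^s.\tag{4.17}
$$

*The error in $Z$.* On $D$ put $Y=Z-I\zeta$ and $\boldsymbol d_0=\nabla(I\zeta-\zeta)$. We claim that

$$
|Y|_h\lesssim R^s,\qquad \|Y\|_h\lesssim R^{2s}.\tag{4.18}
$$

By (4.4), $a_h(Y,v)=-E(\boldsymbol d_0,v)$ for the test functions in (4.14). This gives the first bound.

For the second, solve $-\Delta f=Y^\circ$ in $D$, with $f=0$ on the lateral boundary and, for $d=3$, Neumann conditions on the top and bottom. Then $\|f\|_{1+s}\lesssim\|Y^\circ\|$, and (4.4) gives

$$
\|Y^\circ\|^2=-(\boldsymbol d_0,\nabla(If-f))-E(\nabla(If-f),Y)-(\boldsymbol d_0,\nabla f).
$$

The first two terms are $O(R^{2s})\|Y^\circ\|$. Integrate the last one by parts. The function $I\zeta-\zeta$ is $O(R^{1+s})$ in $L^2(D)$, vanishes on the walls, and is $O(R^2)$ on $\rho=r_0$. This proves (4.18).

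*Testing with a singular function.* Let $\psi=\chi e_{\nu'}$, so that $\|\psi\|_{C^2}\lesssim\nu'^2$. We claim that, uniformly in $\nu'$,

$$
E(\boldsymbol d(\psi\zeta),y)=\Phi\,\delta_{\nu\nu'}+O(\nu'^2R^{\kappa/2}).\tag{4.19}
$$

The gradient of $(\psi-\psi_K)\zeta$ has $H^s(K)$ seminorm at most $C\nu'^2h_K^{1-s}\|\zeta\|_{1+s,K}$. Applying the interpolation estimate to this function on each element gives

$$
E(\boldsymbol d(\psi\zeta),y)=\sum_K\psi_KE_K(\boldsymbol d_0,y)+O(\nu'^2R).
$$

Put $v=\psi\odot y$. By (4.2), (4.17) and $2s>1$, the sum equals $E(\boldsymbol d_0,v)+O(\nu'^2R)$. By (4.4),

$$
E(\boldsymbol d_0,v)=a_h(Z,v)-a_h(Y,v)-\langle\widehat v,\partial_n\zeta\rangle_{\partial D}.
$$

We estimate these three terms from right to left. The boundary term is $O(\|u\|_\Gamma)$.

Next, $\psi\odot Y$, extended by zero, belongs to $X_h^0$. Using (4.2) twice and then (3.2), we get

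$$
a_h(Y,v)=-b_h(y,\psi\odot Y)+O\big(\nu'(|Y|_h\|y\|_h+\|Y\|_h|y|_h)\big)=O(\nu'R^{2s}).
$$

Finally, $v$ and $(e_\nu e_{\nu'})\odot w$ agree on the lateral boundary of $D$. Since $|Z|_h\lesssim1$ and $\|w\|_h\lesssim R$, (4.14) and (4.2) give

$$
a_h(Z,v)=\sum_K(e_\nu e_{\nu'})_K\,a_K(Z,w)+O(\nu'R).
$$

For $d=2$ the sum is $\Phi$. For $d=3$, each slab of height $R/n$ contributes exactly $(R/n)\Phi$ to $a_h(Z,w)$. Replacing $e_\nu e_{\nu'}$ by its mean on each slab shows that the sum is $\Phi\int_0^1e_\nu e_{\nu'}+O(\nu'R)$. This proves (4.19).

*Conclusion.* Insert (2.3), with $\Lambda=R^{-\delta}$, into (4.5). Use (4.3) for $z'$ and $z''$, and (4.19) for the singular terms. Since $\|Su\|\lesssim R^{\kappa/2}$, we obtain

$$
\|y^\circ+\Phi\phi_\nu\|\lesssim R^s\Lambda^{s-1}+\Lambda^3R^{\kappa/2}=R^{s+\delta(1-s)}+R^{\lambda+\delta}.
$$

By (4.16) and (4.17), both this quantity and $\|u\|_\Gamma$ are $o(|\Phi|)$. The controls $u_h^\nu=-u/\Phi$ therefore satisfy (4.7). The meshes do not depend on $\boldsymbol\beta$, $\gamma$ or $y_d$, so Lemma 4.3 completes the proof of Theorem 4.1. ∎

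## 5 An Explicit Example

The following example shows that small angles are not necessary for the failure, and that a discrete maximum principle does not prevent it.

**Theorem 5.1.** *Let $355^\circ\le\omega<360^\circ$ and $\boldsymbol\beta=0$. Let $\Omega$ be the polygon formed by six consecutive isosceles triangles with a common apex, unit legs and apex angle $\omega/6$. There are Delaunay meshes of $\Omega$, with all angles in $(30^\circ,120^\circ)$, $h\to0$ and $h_{\min}\approx h^{1.9}$, on which the linear Lagrange method converges to $(y^\sharp,u^\sharp)$ for all $\gamma$ and $y_d$.*

*Proof.* *The mesh.* In this proof let $\alpha=\omega/12$ and $q=\tan(45^\circ-\alpha/2)$. Divide each of the six triangles uniformly into similar triangles with legs $R$. Choose an even $N$ with $q^N\approx R^{0.9}$, and put

$$
P_{j,l}=Rq^je^{il\alpha},\qquad 0\le j\le N,\quad 0\le l\le12,\quad j+l\text{ even}.
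$$

Replace the six elements at the origin $O$ by the following triangles, using all indices for which the vertices are defined.

| Vertices | Angles, in the same order |
|---|---|
| $P_{j,l},\ P_{j+1,l\pm1},\ P_{j+2,l}$ | $45^\circ-\alpha/2,\ \ 90^\circ,\ \ 45^\circ+\alpha/2$ |
| $P_{1,l},\ P_{0,l-1},\ P_{0,l+1}$ | $90^\circ+\alpha,\ \ 45^\circ-\alpha/2,\ \ 45^\circ-\alpha/2$ |
| $P_{N-1,l},\ P_{N,l-1},\ P_{N,l+1}$ | $90^\circ-\alpha,\ \ 45^\circ+\alpha/2,\ \ 45^\circ+\alpha/2$ |
| $O,\ P_{N,l-1},\ P_{N,l+1}$ | $2\alpha,\ \ 90^\circ-\alpha,\ \ 90^\circ-\alpha$ |

The angles follow from $\cos\alpha=2q/(1+q^2)$. They lie in the stated range because $29^\circ<\alpha<30^\circ$.

The stiffness weight of an interior edge is half the sum of the cotangents of its opposite angles. It vanishes on the interior hypotenuses $P_{j,l}P_{j+2,l}$. It is positive on all other interior edges; opposite an obtuse angle, this uses $90^\circ+3\alpha<180^\circ$. Thus the mesh is Delaunay, and the discrete maximum principle holds.

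All edges $P_{j,l}P_{j+1,l\pm1}$ have the same weight. At interior nodes with $0<j<N$, the discrete Laplace equation is therefore the mean value property over these four neighbors. It has the solutions

$$
\xi^{\pm j}\sin(l\pi/12),\qquad \xi=\tan37.5^\circ,
$$

since $(\xi+\xi^{-1})\cos15^\circ=2$. We have $\xi>0.7673$ and $q<0.5823$, so $\xi>q^{0.49}$. Also $\lambda<0.5071$.

*The flux.* Let $z\in H_0^1(\Omega)$ solve $-\Delta z=1$, and let $Z\ge0$ be its finite element approximation. Comparison gives $z\ge c\zeta$ near $O$. Céa's lemma, (2.1) and $|D^2\zeta|\lesssim r^{\lambda-2}$ give $\|\nabla(z-Z)\|\lesssim R^\lambda$.

On the annulus $\Theta R<r<2\Theta R$ we thus have $\|z-Z\|\lesssim\Theta R^{1+\lambda}$ and $\|z\|\gtrsim(\Theta R)^{1+\lambda}$. For a large fixed $\Theta$, it follows that $Z\gtrsim R^\lambda$ at an interior node of the uniform part of the mesh, at distance $O(R)$ from $O$.

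Because $Z$ is nonnegative and discretely superharmonic, such a lower bound passes to any interior neighbor along an edge of positive weight, with a fixed loss. After a bounded number of steps it holds at all interior nodes $P_{0,l}$. The maximum principle now gives

$$
Z(P_{j,l})\gtrsim R^\lambda(\xi^j-\xi^{2N-j})\sin(l\pi/12).
$$

If $w$ is the hat function of the boundary node $P_{N,0}$, then $-a_h(Z,w)\gtrsim Z(P_{N-1,1})\gtrsim R^\lambda\xi^N$.

*The control.* Let $u=w|_\Gamma$ and $y=S_hu$. Since $a_h(y,Z)=0$,

$$
(y,1)=a_h(Z,y-w)+(w,1)\ge-a_h(Z,w)\gtrsim R^{0.5071+0.9\cdot0.49}\ge R^{0.949}.
$$

On the other hand, $\|u\|_\Gamma\lesssim R^{0.95}$, and (4.1) and (4.6) give $\operatorname{dist}(y,\mathcal N)\lesssim R^{0.95}$. Since $\mathcal N$ is spanned by $\phi_1$, the controls $\pm\|\phi_1\|u/\|y\|$, with suitable signs, satisfy (4.7). As $h_{\min}\approx R^{1.9}$, Lemma 4.3 applies. ∎

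## 6 Conclusion

For polygons with one reentrant corner and prisms over them, we identified $2\pi/\omega$ as the critical grading exponent for unconstrained $L^2$ Dirichlet boundary control. It applies to Lagrange elements and to the facewise stabilized HDG method, at every degree. Below it, shape regularity guarantees convergence. Above it, there are shape-regular meshes on which the discrete problem acquires all the dual singular functions as free controls. A vanishing energy penalty removes them.

The critical exponent itself remains undecided. Other open cases include general polyhedra, HDG stabilizations based on the element diameter, and meshes generated by a given adaptive algorithm.
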